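# The Exact Price of Distributional Ambiguity in Batch Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic Expected Improvement (OEI) replaces the Gaussian posterior of a batch of $k$ evaluations by the most favorable distribution with the same mean and covariance. We determine, for every $k$, exactly how much this can overstate the multi-point Expected Improvement. If no posterior mean in the batch is worse than the best observation, the largest possible ratio is
$$\rho_k=\frac{k}{\sqrt{k+1}\,M_{k+1}},$$
where $M_n$ is the expected maximum of $n$ independent standard normal variables. A shifted form of the inequality holds for all means, and the regular simplex is the only extremal covariance. Equivalently, $\rho_{n-1}$ is the best constant comparing the expected maximum of any $n$ random variables with nonnegative means to that of their Gaussian counterpart. The proof rests on a new lower bound for Gaussian maxima, obtained from an exponential race. We also determine how much convex shape constraints can recover. For large batches, symmetry multiplies the worst-case ratio by $1/\sqrt2$, star unimodality gains nothing, and the best achievable multiplier is $3/\sqrt{8\pi}\approx0.598$.

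## 1 Introduction

Batch Bayesian optimization minimizes an expensive function by evaluating it at $k$ points at a time. A Gaussian Process (GP) supplies a joint normal law for the outcomes of each candidate batch, and an acquisition function turns this law into a score. A standard score is the multi-point Expected Improvement (QEI), which is a $k$-dimensional integral.

Rontsis, Osborne and Goulart (2017) avoid this integral by keeping only two moments of the posterior. Their score, OEI, is the value of a semidefinite program (SDP). They study its inexactness experimentally, and they suggest that convex constraints such as symmetry or unimodality could tighten it considerably. We find the exact worst-case error of their relaxation and the limit of the tightening that they propose.

### 1.1 Optimistic expected improvement

Let $\underline{y^d}$ be the smallest value observed so far, and let $y_1,\dots,y_k$ be the outcomes of a batch. The improvements $Y_i=\underline{y^d}-y_i$ have posterior mean $m\in\mathbb R^k$ and covariance $\Sigma\succeq0$. Define
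$$
\begin{aligned}
\mathrm{QEI}(m,\Sigma)&=\mathbb E_{\mathcal N(m,\Sigma)}\max(0,Y_1,\dots,Y_k),\\
\mathrm{OEI}(m,\Sigma)&=\sup_{\mathbb P\in\mathcal P(m,\Sigma)}\mathbb E_{\mathbb P}\max(0,Y_1,\dots,Y_k),
\end{aligned}
$$
where $\mathcal P(m,\Sigma)$ consists of all laws with mean $m$ and covariance $\Sigma$. These are the functions $-\alpha$ and $-\bar\alpha$ of Rontsis et al. With our signs, $0\le\mathrm{QEI}\le\mathrm{OEI}$.

Throughout, $n=k+1$, and $\varphi,\Phi$ are the standard normal density and distribution function. We use the classical facts $M_2=1/\sqrt\pi$, $M_3=3/(2\sqrt\pi)$ and $M_n\sim\sqrt{2\log n}$. In particular $\rho_k\sim\sqrt{k/(2\log k)}$.

### 1.2 Related work

Moment bounds on expected maxima go back to Gumbel (1954) and Hartley and David (1954). Bertsimas, Natarajan and Teo (2006) expressed the tight mean–covariance bound as an SDP. Ahipaşaoğlu, Li and Natarajan (2019) reduced it to the formula (1) below. These works compute the bound, whereas we compare it with the Gaussian value.

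We regard the order $\sqrt{k/\log k}$ as known. For centered vectors, OEI and QEI are one-sided versions of the 2-summing norm and the $\ell$-norm, whose ratio is governed by Gaussian cotype (Tomczak-Jaegermann, 1989). The closest exact result that we know is due to Ambrus (2012): for independent standard normals $g_i$ and unit vectors $u$, the quantity $\mathbb E\max_i|u_ig_i|$ is smallest when all $|u_i|$ are equal. Averaging over signs reduces the analogue of our question for centered $\max_i|Y_i|$ to that diagonal statement. The one-sided maximum has no such symmetry. We use instead the exponential race, a classical representation of logit choice (see Yellott, 1977).

The regular simplex is extremal in other mean width problems. Barthe (1998) and Schmuckenschläger (1998) showed that it minimizes mean width among bodies whose minimum-volume enclosing ellipsoid is the unit ball. A simplex in that position is already regular, so their theorem does not compare different simplices. Mulgund (2026) showed that it maximizes mean width among simplices in a ball, which bounds Gaussian maxima in the opposite direction to the one needed here.

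Moment problems over convex classes of laws were developed by Popescu (2005) and by Van Parys, Goulart and Kuhn (2016). The constant $3/\sqrt{8\pi}$ comes from the propeller problem of Khot and Naor (2009), solved in $\mathbb R^3$ by Heilman, Jagannath and Naor (2013) and in general by OpenAI (2026); see also Heilman (2026). We use the general solution only for the last assertion of Theorem 3.

## 2 Sharp bounds for the distributionally ambiguous relaxation

This section gives:

- a lower bound on QEI that involves only one-dimensional integrals;
- the exact worst-case ratio of OEI to QEI, with all equality cases; and
- the asymptotically exact gain from convex shape constraints.

Choose $v_1,\dots,v_k\in\mathbb R^k$ with Gram matrix $\Sigma$, and put $v_0=0$ and $m_0=0$. Then $\mathrm{QEI}=\mathbb E\max_{0\le i\le k}(m_i+\langle v_i,G\rangle)$ for a standard normal vector $G$. Let $\Delta$ be the set of probability vectors indexed by $0,\dots,k$, and write $\bar v_p=\sum_ip_iv_i$. The formula of Ahipaşaoğlu et al. reads
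$$
\mathrm{OEI}(m,\Sigma)=\max_{p\in\Delta}\Big\{\sum_ip_im_i+T(p)\Big\},\qquad
T(p)=\operatorname{tr}\Big[\Big(\sum_ip_i(v_i-\bar v_p)(v_i-\bar v_p)^T\Big)^{1/2}\Big].\tag{1}
$$
A short proof is included in Appendix A.

Our first result bounds QEI from below by an expression of the same shape. Define $\beta(0)=0$ and
$$
\beta(q)=\frac1q\int_{\mathbb R}\varphi(x)^2\,\Phi(x)^{1/q-2}\,dx,\qquad 0<q\le1.\tag{2}
$$
Integration by parts in $M_n=n\int x\varphi\,\Phi^{n-1}dx$ gives $\beta(1/n)=M_n/k$. Hence $1/\rho_k=\sqrt n\,\beta(1/n)$.

**Theorem 1.** *For every $m$, every $\Sigma\succeq0$ and every $q\in\Delta$,*
$$
\mathrm{QEI}(m,\Sigma)\ge\sum_iq_im_i+R(q),\qquad
R(q)=\operatorname{tr}\Big[\Big(\sum_i\beta(q_i)^2(v_i-\bar v_q)(v_i-\bar v_q)^T\Big)^{1/2}\Big].
$$

*Proof.* See Appendix A. ∎

A second moment matrix about any point dominates the one about the mean, and the trace of the square root is monotone in the semidefinite order. Therefore, for $p,q\in\Delta$ and $c>0$,
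$$
\beta(q_i)^2\ge c^2p_i\ \text{ for all } i\quad\Longrightarrow\quad R(q)\ge c\,T(p).\tag{3}
$$
The condition on the left does not involve $\Sigma$. This reduces the comparison of OEI with QEI to a scalar problem, whose solution gives our main result.

**Theorem 2.** *Let $k\ge1$, $m\in\mathbb R^k$, $\Sigma\succeq0$ and $\delta=\max(0,-m_1,\dots,-m_k)$. Then*
$$
\mathrm{OEI}(m,\Sigma)+\delta\le\rho_k\big(\mathrm{QEI}(m,\Sigma)+\delta\big).\tag{4}
$$
*Equality holds if and only if $m=0$ and $\Sigma=\sigma^2(I+\mathbf 1\mathbf 1^T)$ for some $\sigma\ge0$.*

*Proof.* See Appendix B. ∎

For $\sigma>0$, the condition on $\Sigma$ says that $v_0,\dots,v_k$ form a regular simplex.

The theorem can be stated without reference to optimization. Let $Z=(Z_0,\dots,Z_k)$ be any square-integrable vector with nonnegative means, and let $Z'$ be Gaussian with the same mean and covariance. Apply (4) to $Y_i=Z_i-Z_0$. Since $\mathbb EZ_0\ge\delta$ and $\rho_k\ge1$, we obtain the sharp inequality
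$$
\mathbb E\max_iZ_i\le\frac{n-1}{\sqrt n\,M_n}\;\mathbb E\max_iZ_i'.
$$

We turn to tightening. For a family $\mathcal C$ of laws, define its worst-case ratio on centered posteriors by
$$
\rho_k(\mathcal C)=\sup_{\Sigma\succ0}\ \sup_{\mathbb P\in\mathcal C\cap\mathcal P(0,\Sigma)}
\frac{\mathbb E_{\mathbb P}\max(0,Y_1,\dots,Y_k)}{\mathrm{QEI}(0,\Sigma)}.
$$
A *shape class* is a family of centered square-integrable laws, on Euclidean spaces of all finite dimensions, that contains the centered Gaussians and is closed under finite mixtures and linear images. For such a class put
$$
\tau(\mathcal C)=\sup\frac{\mathbb E\max_iZ_i}{(\mathbb E|Z|^2)^{1/2}}\le1,
$$
where $Z\not\equiv0$ ranges over vectors of any dimension with law in $\mathcal C$.

**Theorem 3.**

*(a) Let $k\ge2$, and let $\mathcal C$ be any convex set of laws on $\mathbb R^k$ containing the nondegenerate centered Gaussians. Then*
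$$\rho_k(\mathcal C)\ge\frac3{\sqrt{8\pi}}\,\frac{\sqrt k}{M_{k+1}}>\frac3{\sqrt{8\pi}}\,\rho_k .$$

*(b) For every shape class, $\rho_k(\mathcal C)/\rho_k\to\tau(\mathcal C)$ as $k\to\infty$.*

*(c) The centrally symmetric laws have $\tau=1/\sqrt2$. The finite mixtures of centered Gaussians have $\tau=3/\sqrt{8\pi}$, so the constant in (a) is optimal.*

*Proof.* See Appendix C. ∎

Part (a) covers every fixed convex constraint that Gaussian posteriors satisfy, whether or not it is tractable. It does not cover constraints that themselves vary with $\Sigma$, such as prescribed fourth moments.

Rontsis et al. observe that OEI explores more than QEI. The next result bounds its value, for arbitrary means, by an inflation of the posterior covariance.

**Corollary 4.** *Let $p$ attain the maximum in (1), and suppose that $p_*=\min_ip_i>0$. With $\kappa=\sqrt{p_*}/\beta(p_*)$,*
$$\mathrm{QEI}(m,\Sigma)\le\mathrm{OEI}(m,\Sigma)\le\mathrm{QEI}(m,\kappa^2\Sigma).$$

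*Proof.* By Lemma 8 in Appendix B, $\beta(q)^2/q$ is increasing. So (3) holds with $q=p$ and $c=1/\kappa$. Apply Theorem 1 to the vectors $\kappa v_i$. ∎

Theorem 2 also has a geometric form.

**Corollary 5.** *Let $K\subset\mathbb R^k$ be a nondegenerate simplex. Let $e(K)$ be the least value of $(\sum_ia_i^2)^{1/2}$ over ellipsoids containing $K$, where the $a_i$ are the semi-axes. Then*
$$e(K)\le\rho_k\,\mathbb E\max_{v\in K}\langle v,G\rangle,$$
*with equality exactly when $K$ is regular.*

*Proof.* Translate $K$ so that its vertices are $v_0=0,v_1,\dots,v_k$. It suffices to show $e(K)=\mathrm{OEI}(0,\Sigma)$. By Theorem 1 of Rontsis et al., written in isotropic coordinates, $\mathrm{OEI}(0,\Sigma)$ is the infimum of $\operatorname{tr}A+c$ over quadratics $x^TAx+b^Tx+c$ that majorize $\max_i\langle v_i,x\rangle$.

Since the $v_i$ span affinely, majorization means that $A\succ0$, $c>0$ and $(v_i-b)^T(4cA)^{-1}(v_i-b)\le1$ for all $i$. The pairs $(A/s,sc)$ with $s>0$ describe the same ellipsoid. Minimizing over $s$ gives $(\operatorname{tr}4cA)^{1/2}=(\sum_ia_i^2)^{1/2}$. ∎

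## 3 Analysis of examples

Table 1 evaluates the constants at batch sizes used by Rontsis et al., from the standard tabulated values of $M_n$.

| Batch size $k$ | 2 | 3 | 5 | 10 | 20 | 40 |
|---|---|---|---|---|---|---|
| Exact worst-case ratio $\rho_k$ | 1.36 | 1.46 | 1.61 | 1.90 | 2.31 | 2.88 |
| Lower bound of Theorem 3(a) | 1.00 | 1.01 | 1.06 | 1.19 | 1.42 | 1.74 |

*Table 1: The worst-case ratio of OEI to QEI, and a floor for every fixed convex tightening.*

### 3.1 Posteriors that approach the bound

Take a zero-mean GP on $\mathbb R^k$ with an isotropic Matérn or squared exponential kernel of unit variance, and one observation of value $0$. Choose the batch so that, together with the observed point, it forms a regular simplex. If $\varrho$ is the prior correlation along an edge, then
$$m=0,\qquad\Sigma=(1-\varrho)(I+\varrho\mathbf 1\mathbf 1^T).$$
As the simplex shrinks, $\varrho\to1$, and the ratio of OEI to QEI tends to $\rho_k$.

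Independent outcomes are almost as bad. For $m=0$ and $\Sigma=I$, the uniform $p$ in (1) gives $\mathrm{OEI}\ge(k-1)/\sqrt n$, while Jensen's inequality gives $\mathrm{QEI}\le M_n$. The ratio is at least $(1-1/k)\rho_k$.

### 3.2 Means worse than the best observation

The shift in (4) cannot be omitted. For $k=1$, $m=-\delta$ and $\Sigma=1$, formula (1) gives Scarf's (1958) bound
$$\mathrm{OEI}=\tfrac12\big(\sqrt{1+\delta^2}-\delta\big)\sim\frac1{4\delta}\qquad(\delta\to\infty),$$
whereas $\mathrm{QEI}\le\varphi(\delta)$.

Its coefficient is also nearly optimal. Inequality (4) reads $\mathrm{OEI}\le\rho_k\mathrm{QEI}+(\rho_k-1)\delta$. For $m=-\delta\mathbf 1$ and $\Sigma=I+\mathbf 1\mathbf 1^T$, we have $\mathrm{OEI}\ge k/\sqrt n-\delta k/n$ and $\mathrm{QEI}=M_n-\delta k/n+o(\delta)$ as $\delta\to0$. So $\rho_k-1$ cannot be replaced by anything below $(\rho_k-1)k/(k+1)$.

### 3.3 Unimodal laws and low-rank posteriors

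A law on $\mathbb R^k$ is star unimodal about $0$ exactly when it is the law of $U^{1/k}Z$, with $U$ uniform on $[0,1]$ and independent of $Z$ (Dharmadhikari and Joag-Dev, 1988). We have $\mathbb EU^{1/k}=k/(k+1)$ and $\mathbb EU^{2/k}=k/(k+2)$. By homogeneity, this constraint multiplies $\mathrm{OEI}(0,\Sigma)$ by exactly $\sqrt{1-(k+1)^{-2}}$ for every $\Sigma$. At $k=20$ the reduction is about $0.1\%$.

Low rank is more helpful, because it can replace the batch size asymptotically.

**Proposition 6.** *The supremum of $\mathrm{OEI}(0,\Sigma)/\mathrm{QEI}(0,\Sigma)$ over all batch sizes and all $\Sigma$ of rank $r$ is $(1+o(1))\rho_r$ as $r\to\infty$.*

*Proof.* See Appendix C. ∎

## 4 Conclusions

When the mean improvements are nonnegative, discarding Gaussianity inflates the expected improvement by at most $\rho_k$, and the regular simplex attains this factor. Fixed convex shape constraints can remove about $40\%$ of the factor for large batches, and no more. Theorem 2 is exact for every $k$, whereas Theorem 3(b) and Proposition 6 are asymptotic. We do not know whether the $o(1)$ in Proposition 6 can be removed.

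## Appendix A. A Lower Bound on the Expected Improvement

This appendix verifies (1) and proves Theorem 1.

*Proof of (1).* A vector with law in $\mathcal P(m,\Sigma)$ can be written as $Y_i=m_i+\langle v_i,\xi\rangle$, where $\mathbb E\xi=0$ and $\mathbb E\xi\xi^T\preceq I$. Let $J$ be the first index maximizing $Y_0=0,Y_1,\dots,Y_k$. Let $p$ be the law of $J$, and let $C$ be the covariance of $v_J$. Then
$$\mathbb E\max_iY_i=\sum_ip_im_i+\mathbb E\langle v_J-\bar v_p,\xi\rangle .$$
Applying Cauchy–Schwarz to each coordinate in an eigenbasis of $C$ bounds the last term by $\operatorname{tr}C^{1/2}=T(p)$.

Conversely, given $p$, draw $J\sim p$ and set $\xi=(C^+)^{1/2}(v_J-\bar v_p)+\eta$. Here $C^+$ is the pseudoinverse and $\eta$ is an independent standard normal vector on $\ker C$. Then $\xi$ is centered with identity covariance, and $\mathbb E\max_iY_i\ge\mathbb EY_J=\sum_ip_im_i+T(p)$. ∎

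Let $\lambda=\varphi/\Phi$, so that $\mathbb E[g\mid g<x]=-\lambda(x)$ for a standard normal $g$. For $t>0$ define
$$x(t)=\Phi^{-1}(e^{-t}),\qquad\Lambda(t)=\lambda(x(t)),$$
and extend continuously by $\Lambda(0)=0$. Since $dt=-\lambda\,dx$, equation (2) becomes
$$
\beta(q)=\frac1q\int_0^\infty\Lambda(t)e^{-t/q}\,dt=\mathbb E\,\Lambda(q\mathcal E),\tag{5}
$$
where $\mathcal E$ is a standard exponential variable.

*Proof of Theorem 1.* Let $g=(g_0,\dots,g_k)$ be standard normal. The variables $\mathcal E_j=-\log\Phi(g_j)$ are independent standard exponentials. Put
$$J=\arg\min_j\mathcal E_j/q_j,\qquad\mathcal E=\min_j\mathcal E_j/q_j,$$
with $\mathcal E_j/0=\infty$. Then $J\sim q$, and $\mathcal E$ is standard exponential and independent of $J$.

Given $J=i$ and $\mathcal E=t$, each $g_j$ with $j\ne i$ is a standard normal conditioned on $g_j<x(q_jt)$, where $x(0)=\infty$. Its conditional mean is $-\Lambda(q_jt)$. By (5),
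$$\mathbb E[g_j\mathbf 1_{J=i}]=-q_i\beta(q_j)\qquad(i\ne j).$$
Since $\mathbb Eg_j=0$, we also have $\mathbb E[g_j\mathbf 1_{J=j}]=(1-q_j)\beta(q_j)$. Column $j$ of the $k\times n$ matrix $B=\mathbb E[v_Jg^T]$ is therefore $\beta(q_j)(v_j-\bar v_q)$.

The singular value decomposition provides a $k\times n$ matrix $W$ with $WW^T=I$ and $\operatorname{tr}(BW^T)=\operatorname{tr}[(BB^T)^{1/2}]=R(q)$. The vector $Wg$ is standard normal in $\mathbb R^k$, so
$$
\mathrm{QEI}=\mathbb E\max_i\big(m_i+\langle v_i,Wg\rangle\big)\ge\mathbb E\big(m_J+\langle v_J,Wg\rangle\big)=\sum_iq_im_i+R(q).\tag{6}
$$
∎

## Appendix B. The Sharp Ratio

Three lemmas precede the proof of Theorem 2. The first controls the curvature of $\Lambda$. The second deduces that $\beta^2$ is convex on the range we need. The third constructs the weights for (3). Throughout, $\gamma=4\sqrt2$.

**Lemma 7.** *For $t>0$ we have $\Lambda'(t)>0$ and*
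$$0<-t\Lambda''(t)\le\frac{2+t}{\gamma}\,\Lambda'(t).$$

*Proof.* Put $u(x)=x+\lambda(x)=\mathbb E[x-g\mid g<x]>0$. Then $\lambda'=-\lambda u$ and $u'=1-\lambda u=\operatorname{Var}(g\mid g<x)>0$. Let $y=u'/u=1/u-\lambda>0$. At $x=x(t)$,
$$\Lambda'=u,\qquad-\Lambda''/\Lambda'=y/\Lambda .$$
It suffices to prove the following two estimates.

*(i) Proof that $y\le1/2$.* Differentiation gives
$$y'=1-y\,(u+1/u)\le1-2y,$$
so $e^{2x}(y-\frac12)$ is nonincreasing. As $x\to-\infty$, the Mills ratio expansion gives $u(x)\sim1/|x|$. Since $0<y\le1/u$, the function $e^{2x}(y-\frac12)$ tends to $0$ there. Hence it is nonpositive everywhere.

*(ii) Proof that $\Lambda(t)\ge\ell(t):=\sqrt8\,t/(2+t)$.* For $s=e^{-t}\in(0,1)$ put
$$H(s)=s\Lambda(t)=\varphi(\Phi^{-1}(s)),\qquad L(s)=s\,\ell(t).$$
Both functions are positive and tend to $0$ at the endpoints. We have $HH''=-1$, while
$$-L(s)L''(s)=\ell(t)\big(\ell'(t)-\ell''(t)\big)=\frac{16t(4+t)}{(2+t)^4}=1-\Big(1-\frac8{(2+t)^2}\Big)^2\le1 .$$
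At a positive interior maximum of $L-H$ we would have $0\ge L''-H''\ge1/H-1/L>0$, which is impossible. Hence $L\le H$. ∎

**Lemma 8.** *The function $\beta$ is continuous, strictly increasing and concave on $[0,1]$. Moreover, with $F=\beta^2$:*

1. *$F(q)/q$ is increasing on $(0,1]$;*
2. *$q^{-3/5}\beta(q)$ is increasing on $(0,1/3]$;*
3. *$F$ is strictly convex on $[0,4/5]$.*

*Proof.* The first assertion follows from (5) and Lemma 7. For $j=0,1,2$ put
$$A_j=\int_0^\infty t^j\Lambda'(t)e^{-t/q}\,dt .$$
Integrating (5) by parts and then differentiating in $q$ gives
$$\beta=A_0,\qquad\beta'=A_1/q^2,\qquad\beta''=A_2/q^4-2A_1/q^3 .$$
For $j=0,1$, Lemma 7 implies
$$(t^{j+1}\Lambda')'\ge\Big(j+1-\frac{2+t}\gamma\Big)t^j\Lambda' .$$
Integrate this against $e^{-t/q}$. The boundary terms vanish, because $0\le t\Lambda'(t)\le\Lambda(t)\to0$ as $t\to0$ and $\Lambda'$ is decreasing. We obtain $A_{j+1}/q\ge(j+1-2/\gamma)A_j-A_{j+1}/\gamma$, that is,
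$$\frac{A_{j+1}}{qA_j}\ge\frac{(j+1)\gamma-2}{\gamma+q}.$$

For $j=0$ this says $q\beta'/\beta\ge(\gamma-2)/(\gamma+q)$. The right side exceeds $1/2$ for $q\le1$ and exceeds $3/5$ for $q\le1/3$. This proves claims 1 and 2. Finally,
$$\frac{qF''}{F'}=\frac{q\beta'}{\beta}+\frac{q\beta''}{\beta'}=\frac{A_1}{qA_0}+\frac{A_2}{qA_1}-2\ge\frac{\gamma-4-2q}{\gamma+q}.$$
This is positive for $q\le4/5$, because $\gamma>5.6$. ∎

**Lemma 9.** *Let $k\ge2$ and $c=1/\rho_k$. Then $c<1$. For every $p\in\Delta$ there are numbers $q_0,\dots,q_k\in[0,1]$ with*
$$q_i\ge cp_i,\qquad F(q_i)\ge c^2p_i,\qquad\sum_iq_i\le1,$$
*and the last inequality is strict unless $p$ is uniform.*

*Proof.* Recall that $c^2=nF(1/n)$, $F(1/2)=1/\pi$ and $F(1/3)=9/(16\pi)$. By claim 1 of Lemma 8, $c^2\le27/(16\pi)<1$. By convexity,
$$F(4/5)\ge F(1/2)+\tfrac95\big(F(1/2)-F(1/3)\big)=\frac{143}{80\pi}>c^2 .$$
Hence $\psi(s)=F^{-1}(c^2s)$ maps $[0,1]$ into $[0,4/5]$ and is strictly concave, with $\psi(0)=0$ and $\psi(1/n)=1/n$. Set
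$$q_i=\max\{\psi(p_i),cp_i\},\qquad S=\{i:cp_i>\psi(p_i)\}.$$
Only the bound on the sum needs proof. If $S$ is empty, it is Jensen's inequality for $\psi$, which is strict unless $p$ is uniform.

Suppose that $S$ is nonempty. For $0\le s\le1/n$ we have
$$s\le\psi(s)\le\sqrt{s/n}.\tag{7}$$
The left inequality follows from concavity of $\psi$. The right one follows from concavity of $\beta$, which gives $\beta(\sqrt{s/n})\ge\sqrt{ns}\,\beta(1/n)=c\sqrt s$.

By (7), every $i\in S$ has $p_i>1/n$. Thus $P=\sum_{i\in S}p_i>1/n$, and $(1-P)/k<1/n$. At most $k$ indices lie outside $S$. Padding their weights with zeros and using Jensen's inequality and (7), we get
$$\sum_iq_i\le cP+k\,\psi\Big(\frac{1-P}k\Big)\le cP+\sqrt{\frac kn(1-P)}.$$
Let $b=(1+n^{-1/2})/2$, so that $k/n=4b(1-b)$. By the AM–GM inequality, the square root is at most $b(1-P)+(1-b)=1-bP$. Hence $\sum_iq_i\le1-(b-c)P$, and it remains to show $c<b$.

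Claim 2 of Lemma 8 gives
$$c=\sqrt n\,\beta(1/n)\le\frac{3^{8/5}}{4\sqrt\pi}\,n^{-1/10}<0.82\,n^{-1/10}.$$
The AM–GM inequality with five terms gives
$$b=\tfrac12\big(\tfrac14+\tfrac14+\tfrac14+\tfrac14+n^{-1/2}\big)\ge\tfrac52\,4^{-4/5}\,n^{-1/10}>0.82\,n^{-1/10}.$$
∎

*Proof of Theorem 2.*

*(i) The inequality for $k\ge2$.* Put $a_i=m_i+\delta\ge0$ for $0\le i\le k$, and let $p$ attain the maximum in (1). Take $q$ from Lemma 9 and normalize it to $\hat q=q/\sum_iq_i\in\Delta$. Since $\hat q_i\ge q_i$,
$$\hat q_i\ge cp_i,\qquad F(\hat q_i)\ge c^2p_i.\tag{8}$$
Theorem 1 and (3) now give
$$\mathrm{QEI}+\delta\ge\sum_i\hat q_ia_i+R(\hat q)\ge c\Big(\sum_ip_ia_i+T(p)\Big)=c\,(\mathrm{OEI}+\delta).\tag{9}$$

*(ii) The inequality for $k=1$.* Write $\Sigma=s^2$, and let $g,g'$ be independent standard normals. From $\max(0,Y)=(Y+|Y|)/2$ we get
$$2(\mathrm{OEI}+\delta)\le|m|+\sqrt{m^2+s^2},\qquad2(\mathrm{QEI}+\delta)=|m|+\mathbb E|m+sg|.$$
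The function $r\mapsto\mathbb E|\sqrt r+sg|$ is concave. Indeed, for $s>0$ its derivative $(2\Phi(\sqrt r/s)-1)/(2\sqrt r)$ is decreasing. By Jensen's inequality,
$$\mathbb E|m+sg|\ge\mathbb E|mg'+sg|=\sqrt{2/\pi}\,\sqrt{m^2+s^2}.$$
Since $\rho_1=\sqrt{\pi/2}>1$, inequality (4) follows, strictly unless $m=0$.

*(iii) The regular simplex gives equality.* Let $m=0$ and $\Sigma=I+\mathbf 1\mathbf 1^T$, the covariance of $(g_i-g_0)_{i=1}^k$. Then $\mathrm{QEI}=M_n$. For uniform $p$, the matrix in (1) has $k$ eigenvalues equal to $1/n$. So $\mathrm{OEI}\ge k/\sqrt n=\rho_kM_n$. Scaling covers every $\sigma\ge0$.

*(iv) There are no other equality cases.* For $k=1$ this follows from (ii). Let $k\ge2$ and assume equality in (4). If $\mathrm{OEI}+\delta=0$, the uniform vector in (1) shows that $a=0$ and $\Sigma=0$, which is of the stated form. So suppose that $\mathrm{OEI}+\delta>0$.

If $p$ were not uniform, then $\hat q_i>q_i$ whenever $p_i>0$. Both (8) and (9) would then hold with a constant larger than $c$, contradicting equality. Hence $p$ is uniform, and so is $\hat q$. Since $c<1$, equality in (9) forces $a=0$. Thus $\delta=a_0=0$ and $m=0$.

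Equality must also hold in (6), where now $J=\arg\max_jg_j$. Put $w_i=W^Tv_i\in\mathbb R^n$. Then $\langle w_J,g\rangle=\max_i\langle w_i,g\rangle$ almost surely. By continuity, $\langle w_i-w_j,x\rangle=0$ whenever $x_i=x_j=\max_lx_l$. These points span the hyperplane $x_i=x_j$. So, in terms of the standard basis,
$$w_i-w_j=\sigma_{ij}(e_i-e_j),\qquad\sigma_{ij}=\sigma_{ji}.$$
Summing around a triangle $i,j,l$ gives $\sigma_{ij}=\sigma_{jl}=\sigma_{li}$, so all these numbers have a common value $\sigma$. Finally, $W^T$ is an isometry and $w_0=0$. Hence $\Sigma_{ij}=\sigma^2\langle e_i-e_0,e_j-e_0\rangle$, as claimed. ∎

## Appendix C. Shape Constraints and Low Rank

The upper bounds in Theorem 3 and Proposition 6 both follow from one lemma. It selects nearly orthogonal directions, in the spirit of the Dvoretzky–Rogers lemma (see Tomczak-Jaegermann, 1989), and then applies Theorem 2.

**Lemma 10.** *Let $h(x)=\max_i\langle v_i,x\rangle$ for finitely many vectors including $v_0=0$, and let $w=\mathbb Eh(G)$. Let $\zeta$ be a random vector with $\mathbb E|\zeta|^2=r>0$ and $\mathbb E\zeta\zeta^T\preceq AI$, where $A$ is a scalar. For every integer $N\ge2$,*
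$$\mathbb Eh(\zeta)\le w\Big(\frac{\sqrt r}{M_N}+\sqrt{\frac{2\pi r}N}+\sqrt{2\pi AN}\Big).$$

*Proof.* We may enlarge the space so that its dimension is at least $N$. The function $h$ is nonnegative and Lipschitz with constant $L=\max_i|v_i|$. Since $w\ge\mathbb E\langle v_i,G\rangle_+$ for each $i$, we have $L\le\sqrt{2\pi}\,w$.

Let $f_1,\dots,f_N$ be orthonormal. Choose $u_l\in\{v_i\}$ with $h(f_l)=\langle u_l,f_l\rangle$. Choose a probability vector $p$ with $\sum_l\sqrt{p_l}\,h(f_l)=(\sum_lh(f_l)^2)^{1/2}$, and put $\bar u=\sum_lp_lu_l$. Then
$$\Big(\sum_lh(f_l)^2\Big)^{1/2}=\sum_l\big\langle\sqrt{p_l}\,(u_l-\bar u),f_l\big\rangle+\Big\langle\bar u,\sum_l\sqrt{p_l}\,f_l\Big\rangle .$$
The second term is at most $L$. The first is at most the nuclear norm of the matrix with columns $\sqrt{p_l}(u_l-\bar u)$, which is $T(p)$ for the points $u_l$. Applying (1) and Theorem 2 to the points $u_l-u_1$ gives
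$$\Big(\sum_lh(f_l)^2\Big)^{1/2}\le\rho_{N-1}w+L.\tag{10}$$

Let $\theta$ have the law of $\zeta/|\zeta|$ after reweighting by $|\zeta|^2/r$. Then $\mathbb Eh(\theta)^2=\mathbb Eh(\zeta)^2/r$ and $\mathbb E\theta\theta^T\preceq(A/r)I$. Let $\Theta$ have independent copies $\theta_1,\dots,\theta_N$ as its columns. Each off-diagonal entry of $\Theta^T\Theta$ has second moment at most $A/r$, so
$$\mathbb E\|\Theta^T\Theta-I\|_F^2\le N^2A/r.$$

Replacing the singular values $s_l$ of $\Theta$ by $1$ gives a matrix $O$ with orthonormal columns. Since $|s_l-1|\le|s_l^2-1|$, we have $\|\Theta-O\|_F\le\|\Theta^T\Theta-I\|_F$. By (10),
$$\Big(\sum_lh(\theta_l)^2\Big)^{1/2}\le\rho_{N-1}w+L+L\|\Theta^T\Theta-I\|_F .$$
Taking $L^2$ norms yields $\sqrt{N/r}\;\mathbb Eh(\zeta)\le\rho_{N-1}w+L+LN\sqrt{A/r}$. The claim follows from $\rho_{N-1}\le\sqrt N/M_N$. ∎

*Proof of Theorem 3.*

*(i) Lower bounds.* Let $Z$ be a centered vector with at most $n$ coordinates and $\mathbb E\max_iZ_i>0$. Pad it with zeros to length $n$ and apply an independent uniform permutation, obtaining $\tilde Z$. Put $Y_i=\tilde Z_i-\tilde Z_0$. By exchangeability, $Y$ has covariance $\sigma^2(I+\mathbf 1\mathbf 1^T)$, where
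$$0<\sigma^2=\frac1k\,\mathbb E\sum_i\Big(\tilde Z_i-\frac1n\sum_j\tilde Z_j\Big)^2\le\frac{\mathbb E|Z|^2}k .$$
The corresponding QEI is $\sigma M_n$, and $\mathbb E\max(0,Y_1,\dots,Y_k)=\mathbb E\max_i\tilde Z_i\ge\mathbb E\max_iZ_i$. The ratio of these quantities is therefore at least
$$\frac{\mathbb E\max_iZ_i}{(\mathbb E|Z|^2)^{1/2}}\cdot\frac{\sqrt k}{M_n}.\tag{11}$$
The law of $Y$ is a finite mixture of linear images of the law of $Z$, and $\sqrt k/M_n>\rho_k$. This proves $\liminf_k\rho_k(\mathcal C)/\rho_k\ge\tau(\mathcal C)$ in (b).

For (a), take $Z_i=g_i-(g_1+g_2+g_3)/3$ for $i=1,2,3$. The first factor in (11) is $M_3/\sqrt2=3/\sqrt{8\pi}$, and $Y$ is a finite mixture of centered Gaussians. Let $Y'$ be an independent centered Gaussian with the covariance of $Y$. Then $\sqrt{1-\varepsilon}\,Y+\sqrt\varepsilon\,Y'$ has the same covariance and nondegenerate Gaussian components, so its law is in $\mathcal C$. Let $\varepsilon\to0$.

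*(ii) The upper bound in (b).* Let $Y$ have law in $\mathcal C\cap\mathcal P(0,\Sigma)$ with $\Sigma\succ0$. Write $Y_i=\langle v_i,\xi\rangle$. The vector $\xi$ has identity covariance, and its law lies in $\mathcal C$ because it is a linear image of $Y$.

Let $J\in\{0,\dots,k\}$ be the first maximizing index, with law $p$. Put $z_i=\mathbb E[\xi\mathbf 1_{J=i}]$ and $s=\sum_i|z_i|^2$, so that $\mathbb E\max_iY_i=\sum_i\langle v_i,z_i\rangle$. We may assume $s>0$. The definition of $\tau=\tau(\mathcal C)$ gives
$$s=\mathbb E\langle z_J,\xi\rangle\le\mathbb E\max_i\langle z_i,\xi\rangle\le\tau\sqrt s,$$
so $s\le\tau^2$. Also,
$$\sum_{p_i>0}z_iz_i^T/p_i=\operatorname{Cov}(\mathbb E[\xi\mid J])\preceq I .$$

For $0<\varepsilon<1$ put $\omega_i=(1-\varepsilon)|z_i|^2/s+\varepsilon p_i$. Let $\zeta=z_i/\omega_i$ with probability $\omega_i$. Then
$$\mathbb E\zeta\zeta^T\preceq\varepsilon^{-1}I,\qquad\mathbb E|\zeta|^2\le\frac{n\tau^2}{1-\varepsilon},\qquad\mathbb E\max_iY_i\le\sum_ih(z_i)=\mathbb Eh(\zeta).$$
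For large $n$, apply Lemma 10 with $\varepsilon=1/\log n$ and $N=\lceil n/\log^4n\rceil$. We have $M_N\sim\sqrt{2\log n}$, and the last two terms in the lemma are $o(\sqrt{n/\log n})$. Hence $\mathbb E\max_iY_i\le(\tau+o(1))\rho_k\,\mathrm{QEI}(0,\Sigma)$, uniformly in $Y$ and $\Sigma$.

*(iii) The values in (c).* If $Z$ is symmetric, then
$$\mathbb E\max_iZ_i=\tfrac12\,\mathbb E\big(\max_iZ_i-\min_iZ_i\big)\le\mathbb E|Z|/\sqrt2 .$$
So $\tau\le1/\sqrt2$, and $Z=\pm(1,-1)$ attains this value.

The propeller theorem (OpenAI, 2026; Heilman, 2026) states that every finite measurable partition $(D_i)$ of a Euclidean space satisfies
$$\sum_i\big|\mathbb E[G\mathbf 1_{G\in D_i}]\big|^2\le\frac9{8\pi}.$$
For a centered Gaussian vector $Z_i=\langle u_i,G\rangle$, partition the space according to the first maximizing index. Cauchy–Schwarz gives
$$\mathbb E\max_iZ_i=\sum_i\big\langle u_i,\mathbb E[G\mathbf 1_{G\in D_i}]\big\rangle\le\frac3{\sqrt{8\pi}}\,(\mathbb E|Z|^2)^{1/2}.$$
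Concavity of the square root extends this to mixtures, and the vector used for (a) attains equality. ∎

*Proof of Proposition 6.* If $\Sigma$ has rank $r$, every law in $\mathcal P(0,\Sigma)$ has a representation $Y_i=\langle v_i,\zeta\rangle$ with $\zeta\in\mathbb R^r$ and $\mathbb E\zeta\zeta^T=I$. Lemma 10 with $A=1$ and $N=\lceil r/\log^3r\rceil$ gives the upper bound. The regular simplex with $k=r$ gives the lower bound. ∎
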